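# The generalized quantum AEP rate and the regularized Rains bound are PSPACE-hard at exponential precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized quantum asymptotic equipartition property (AEP) of Fang, Fawzi and Fawzi has a regularized relative entropy as its rate. For sets with suitable semidefinite descriptions of fixed size, this rate can be approximated within $\delta$ by convex programs of size polynomial in $1/\delta$. We prove lower bounds on how far this efficiency can be improved. When the dimension is part of the input, computing the rate to exponentially small error is PSPACE-complete for an i.i.d. state against an arbitrarily varying source given by a list of full-rank density matrices. At the same precision, the regularized Rains bound of an explicitly given state is PSPACE-hard. So is every function lying between it and the regularized relative entropy of entanglement. By contrast, the Rains bound itself can be computed to this precision in polynomial time. We also give an unconditional separation. For a class of qubit sources accessed through an oracle, deterministic algorithms need $\Theta(\delta^{-1/2})$ queries for the regularized rate and only $O(\log(1/\delta))$ for the single-copy value.

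## 1 Introduction

### 1.1 Background

Suppose that $n$ copies of a state $\rho$ on $\mathbb C^d$ must be told apart from an unknown member of a set $\mathscr B_n$. The relevant rate is

$$D^\infty(\rho\|\mathscr B):=\lim_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\mathscr B_n),\qquad D(\rho^{\otimes n}\|\mathscr B_n):=\min_{\sigma\in\mathscr B_n}D(\rho^{\otimes n}\|\sigma).$$

Fang, Fawzi and Fawzi [FFF24] proved an AEP and a Stein's lemma with this rate, allowing a set in the first argument as well. Their main hypothesis is that the sets and their polars are stable under tensor products. A distinctive part of their theorem is that the $n$-th term lies within $2(d^2+d)\log(n+d)/n$ of the limit.

For sets with symmetric semidefinite representations, this gives a convex program for the limit [FFF25, Theorem 10]. Its size is polynomial in $1/\delta$ when the single-copy sizes are fixed. These results respond to requests for a computable Stein exponent in [BHLP20, MSW22]. Two principal applications are channel images and the Rains set. See [BP26] for recent computations with the latter.

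For commuting states the limit is reached at $n=1$, and convex optimization finds it in time polynomial in the input length and $\log(1/\delta)$. In general, regularization cannot be dropped [WD17, BBH21], and a single-copy test for when it can is given in [BRT25]. Nonadditivity still leaves room for a *different* tractable formula. For example, the regularized relative entropy from $\rho_{AB}$ to the extensions of $\sigma_A$ is simply $D(\rho_A\|\sigma_A)$ [MSR25]. We show that, unless P = PSPACE, nothing comparable holds for channel images or for the Rains set.

### 1.2 Main Results

To *evaluate* a quantity means to compute it within $2^{-b}$, where $b$ is given in unary. Matrices are listed explicitly with rational entries, and their dimension is part of the input.

#### Stein exponents

A list of states $\sigma_1,\dots,\sigma_s$ defines the arbitrarily varying source $\mathscr B_n=\operatorname{conv}\{\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n}\}$. This is the image of $n$ uses of a classical-quantum channel, so [FFF24] applies to it.

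**Theorem 1** (Explicit sources, informal). *Given $\rho$ and a list of full-rank states, evaluating $D^\infty(\rho\|\mathscr B)$ is PSPACE-complete under polynomial-time Turing reductions. Hardness holds even if all the matrices are simultaneously block diagonal with blocks of size at most two.*

**Theorem 2** (Oracle access, informal). *There is a class of qubit sources, accessed by support and separation queries, for which approximating $D^\infty(\rho\|\mathscr B)$ within $\delta$ has deterministic query complexity $\Theta(\delta^{-1/2})$. For $D(\rho\|\mathscr B_1)$, $O(\log(1/\delta))$ queries suffice.*

#### Entanglement measures

**Theorem 3** (Regularized Rains bound, informal). *Every function $M$ on bipartite states with $D^\infty(\rho\|\mathrm{Rains})\le M(\rho)\le D^\infty(\rho\|\mathrm{SEP})$ is PSPACE-hard to evaluate.*

Some comments on these statements follow.

- (*Source of the hardness.*) For explicit sources and for the Rains set, $D(\rho^{\otimes m}\|\mathscr B_m)$ can be evaluated in polynomial time for each fixed $m$ by the ellipsoid method [GLS88]. The hardness comes entirely from the limit.
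- (*Scope.*) Unless P = PSPACE, Theorems 1 and 3 exclude any formula that can be computed in time polynomial in the input length and $\log(1/\delta)$. They do not exclude time polynomial in the input length and $1/\delta$, or single-copy formulas that are themselves hard to compute.
- (*Earlier lower bounds.*) The regularized relative entropy of entanglement is NP-hard [Hua14]. That proof uses the hardness of detecting entanglement, which is precisely what the Rains relaxation removes. We know of no earlier hardness result for these channel-image or Rains rates. PSPACE-completeness at exponential precision is known for exponentially large Hamiltonians [FL18], whereas our matrices have polynomial size.
- (*Method.*) Regularization in effect lets the source choose a different element of $\mathscr B_1$ at each point $\zeta$ of a circle. One $2\times2$ block rewards choices that track $\zeta$, which lets a linear program read its binary digits. Other blocks penalize entries that are not analytic in $\zeta$. Analyticity then enforces the rule that a move in a game depends only on earlier moves.
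- (*Borrowed ideas.*) We differentiate Hirschman's inequality as in [SBT17]. The same kernel appears in [BRT25], and interpolation on circles is used in [Roy26] to classify additive divergences. Our polygon adapts [BN01, KP11]. Simulating martingales by widely separated frequencies follows [Bou83], and multistage linear programs are related to PSPACE in [DS06].

### 1.3 Organization

Section 2 collects the results we quote. Section 3 proves two-sided bounds on $D^\infty$, and Section 4 turns them into a hardness criterion. Sections 5 and 6 treat Stein exponents and entanglement measures. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $S(\rho)$ is the von Neumann entropy, and $\mathbb T$ is the unit circle. "Rational" means with entries in $\mathbb Q[\mathrm i]$. The symbol $2^{\rm poly}$ denotes a bound $2^{p(\ell)}$, where $p$ is a fixed polynomial and $\ell$ is the bit size of the data under discussion. Our reductions start from the PSPACE-complete problem of deciding a quantified Boolean formula.

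### 2.2 Sets and their polars

For a set $\mathscr C$ of positive semidefinite operators, let $\mathscr C^\circ_+=\{Z\ge0:\operatorname{Tr}[Z\sigma]\le1\ \forall\sigma\in\mathscr C\}$.

**Assumption 4.** The sets $\mathscr B_n$ are (A.1) convex and compact and (A.2) permutation invariant. They satisfy (A.3) $\mathscr B_m\otimes\mathscr B_n\subseteq\mathscr B_{m+n}$ and (A.4) $(\mathscr B_m)^\circ_+\otimes(\mathscr B_n)^\circ_+\subseteq(\mathscr B_{m+n})^\circ_+$.

The Rains sets $\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$ satisfy this assumption [FFF24], where $\Gamma$ is the partial transpose. So does $\mathrm{AV}(\mathscr C)_n:=\operatorname{conv}\{\sigma_1\otimes\cdots\otimes\sigma_n:\sigma_i\in\mathscr C\}$ for compact convex $\mathscr C$, because its support function factorizes on positive product operators.

**Lemma 5** ([FFF24, Lemma 19 and Theorem 25]). *Let $\mathscr B$ satisfy Assumption 4, and let some element of $\mathscr B_1$ have support containing that of $\rho$. Put $D_{\rm M}^{(n)}=\sup\{\operatorname{Tr}[\rho^{\otimes n}\log Z]:Z>0,\ Z\in(\mathscr B_n)^\circ_+\}$. Then*

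$$D_{\rm M}^{(n)}\le nD^\infty(\rho\|\mathscr B)\le D(\rho^{\otimes n}\|\mathscr B_n)\le D_{\rm M}^{(n)}+2(d^2+d)\log(n+d).$$

### 2.3 Polytopes

We use two facts about a nonempty polytope given by rational linear constraints [Sch86, Chapter 10]. It has at most $2^{\rm poly}$ vertices, each of polynomial bit size. A point violating each constraint by at most $\nu$ lies within $2^{\rm poly}\nu$ of it (*Hoffman's bound*).

By shifting, adding slack variables and rescaling, such a polytope can be put in polynomial time into the normal form

$$P=\Big\{q\in\mathbb R^s:\ q\ge0,\ \sum_xq_x=1,\ Gq=0\Big\},\qquad|G_{ix}|\le\tfrac12.\tag{1}$$

Affine functions on the original polytope become linear functions of $q$.

## 3 Interpolation bounds

Let $\beta(t)=\frac{\pi}{2(\cosh\pi t+1)}$, a probability density on $\mathbb R$. Let $\psi$ be a unit vector. An entire vector-valued function $f$ is *admissible at $\psi$ with constant $a\ge0$* if:

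- $f$ is bounded on $0\le\operatorname{Re}z\le1$, and bounded away from zero on $\operatorname{Re}z=1$;
- $f(0)=\psi$, and $\|f(\mathrm it)\|^2\le e^{at^2}$ for real $t$.

We put $J(f)=2\operatorname{Re}\langle\psi|f'(0)\rangle-a$. Tensor products of admissible functions are admissible, and $J$ is additive. Inside integrals, $f$ stands for $f(1+\mathrm it)$.

**Lemma 6.** *If $f$ is admissible at $\psi$ and $Z\ge0$, then*

$$\langle\psi|\log Z|\psi\rangle+J(f)\le\int\beta(t)\log\langle f|Z|f\rangle\,dt .$$

*Proof.* By monotone convergence we may assume $Z>0$. The function $g(z)=\langle\psi|Z^{z/2}f(z)\rangle$ is entire and bounded on the strip. Hirschman's inequality [Hir52] states that, for $0<\theta<1$,

$$\log|g(\theta)|\le\frac{\sin\pi\theta}2\int\left[\frac{\log|g(\mathrm it)|}{\cosh\pi t-\cos\pi\theta}+\frac{\log|g(1+\mathrm it)|}{\cosh\pi t+\cos\pi\theta}\right]dt .$$

Insert $|g(\mathrm it)|^2\le e^{at^2}$ and $|g(1+\mathrm it)|^2\le\langle f|Z|f\rangle$, multiply by $2/\theta$, and let $\theta\to0$. Since $g(0)=1$, the left side tends to $\langle\psi|\log Z|\psi\rangle+2\operatorname{Re}\langle\psi|f'(0)\rangle$. The first term on the right is at most $\frac\pi2\int\frac{at^2\,dt}{\cosh\pi t-1}=\frac23a$. The second tends to the stated integral. ∎

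Now fix mutually orthogonal subspaces $\mathcal H_b$, unit vectors $\psi_b\in\mathcal H_b$ and weights $w_b>0$. Define

$$R=\sum_bw_b|\psi_b\rangle\langle\psi_b|,\qquad w=\operatorname{Tr}R,\qquad\Xi(R)=w\big[D^\infty(R/w\|\mathscr B)+S(R/w)\big].$$

Write $\sigma_b$ for the compression of $\sigma$ to $\mathcal H_b$. Call $\sigma$ *split* if it leaves every $\mathcal H_b$ invariant and every $\sigma_b$ is invertible.

**Lemma 7** (Two-sided bounds). *Let $\mathscr B$ satisfy Assumption 4, and let $\mathscr B_1$ contain a split element. For any $\mathcal H_b$-valued functions $f_b$ admissible at $\psi_b$,*

$$\Xi(R)\ge\sum_bw_bJ(f_b)-\int\beta(t)\max_{\sigma\in\mathscr B_1}\sum_bw_b\log\langle f_b|\sigma|f_b\rangle\,dt,\tag{2}$$

$$\Xi(R)\le-\sum_bw_bJ(f_b)+\int\beta(t)\inf_{\sigma\in\mathscr B_1\text{ split}}\sum_bw_b\log\langle f_b|\sigma_b^{-1}|f_b\rangle\,dt.\tag{3}$$

*Proof.* By homogeneity take $w=1$. For a word $\mathbf b=b_1\cdots b_n$, put $w_{\mathbf b}=\prod_iw_{b_i}$ and $f_{\mathbf b}=\bigotimes_if_{b_i}$. Averaging Lemma 6 over words gives

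$$\operatorname{Tr}[R^{\otimes n}\log Z]+n\sum_bw_bJ(f_b)\le\int\beta(t)\sum_{\mathbf b}w_{\mathbf b}\log\langle f_{\mathbf b}|Z|f_{\mathbf b}\rangle\,dt.$$

Fix $t$. For any numbers $c_b>0$, concavity of the logarithm bounds the sum inside the integral by

$$n\sum_bw_b\log c_b+\log\operatorname{Tr}[ZY^{\otimes n}],\qquad Y=\sum_b\frac{w_b}{c_b}|f_b\rangle\langle f_b|.$$

For (2), let $Z\in\mathscr B_n$ and $c_b=\langle f_b|\sigma^*|f_b\rangle$, where $\sigma^*$ attains the maximum at this $t$. First-order optimality says that $Y\in(\mathscr B_1)^\circ_+$. Hence $\operatorname{Tr}[ZY^{\otimes n}]\le1$ by (A.4). Optimize over $Z$, divide by $n$ and let $n\to\infty$.

For (3), let $Z\in(\mathscr B_n)^\circ_+$ and $c_b=w_b\langle f_b|\sigma_b^{-1}|f_b\rangle$ with $\sigma$ split. Then $Y\le\sigma$, so $\operatorname{Tr}[ZY^{\otimes n}]\le1$ by (A.3). Thus $D^{(n)}_{\rm M}/n+S(R)$ is at most the right side of (3), and Lemma 5 finishes the proof. ∎

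On one-dimensional blocks we always use constant $f$, for which $J(f)=0$. The other blocks will be

$$S_0(u)=\begin{pmatrix}1&2\bar u\\2u&4\end{pmatrix}\ \text{ with }\psi=|+\rangle,\qquad S_j(u)=\begin{pmatrix}1&\bar u\\u&1\end{pmatrix}\ \text{ with }\psi=|0\rangle\quad(j\ge1).$$

For $|u|\le\frac12$ their eigenvalues lie in $[\frac12,5]$.

Let $g$ be a polynomial with $g(\frac12)=0$. Put $\|g'\|=\max_{|\zeta|\le1/2}|g'(\zeta)|$ and $g^*(\zeta)=\overline{g(\bar\zeta)}$. In (3) we use the following admissible functions, writing $\zeta=2^{\mathrm it}$:

$$\begin{aligned}f&=\tfrac1{\sqrt2}(1,2^z),&J&=\log2,&\langle f|S_0(u)^{-1}|f\rangle&=\frac{1-\operatorname{Re}(\bar\zeta u)}{1-|u|^2},\\ f&=(1,g(2^{z-1})),&J&=-\|g'\|^2,&\langle f|S_j(u)^{-1}|f\rangle&=1+\frac{|u-g(\zeta)|^2}{1-|u|^2}.\end{aligned}\tag{4}$$

In (2) we use the following, writing $\zeta=2^{-\mathrm it}$:

$$\begin{aligned}f&=\tfrac1{\sqrt2}(1,2^{-z}),&J&=-\log2,&\langle f|S_0(u)|f\rangle&=1+\operatorname{Re}(\bar\zeta u),\\ f&=(1,g^*(2^{z-1})),&J&=-\|g'\|^2,&\langle f|S_j(u)|f\rangle&=1+2\operatorname{Re}(g(\zeta)u)+|g(\zeta)|^2.\end{aligned}\tag{5}$$

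Since $\beta$ is even, $\zeta$ has the same law $\mu$ in both cases. The Fourier coefficients of $\mu$ are $n\log2/\sinh(n\log2)$, and they sum to at most $1+\pi^2/(2\log2)<9$. So the density of $\mu$ with respect to normalized arc length is at most $9$. As a periodization of $\beta$, it is also bounded away from zero.

## 4 A hardness criterion

A *program* is a nonempty polytope $P$ of the form (1) together with a rational matrix $U$, whose rows are indexed by $0,\dots,k$ and whose entries have modulus at most $\frac12$. Write $S_j[q]=S_j((Uq)_j)$.

**Definition 8** (Embedding). An embedding of a program in a set $\mathscr C$ consists of:

- mutually orthogonal subspaces $\mathcal H_0,\dots,\mathcal H_k\cong\mathbb C^2$ and $\mathcal H_*$;
- operators $X>0$ and $\tau\ge0$ on $\mathcal H_*$, diagonal in an orthonormal basis $\{e_i\}$, with $\operatorname{Tr}[X\tau]=1$;
- constants $c>0$ and $C\ge\|X^{-1}\|$.

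With $\nu(\sigma)=\max_i|\langle e_i|\sigma-\tau|e_i\rangle|$, these must satisfy the following.

- **(E.1)** For each $q\in P$, the set $\mathscr C$ contains $cS_0[q]\oplus\cdots\oplus cS_k[q]\oplus\tau\oplus\sigma'$ for some $\sigma'$ on the remaining subspace.
- **(E.2)** $\operatorname{Tr}[X\sigma]\le1$ for all $\sigma\in\mathscr C$.
- **(E.3)** For each $\sigma\in\mathscr C$ there is $q\in P$ with $\|\sigma_j/c-S_j[q]\|\le C\sqrt{\nu(\sigma)}$ for all $j$.

A construction of embeddings is *efficient* if $c$, $C$, $X\tau$ and the projectors onto $|+\rangle\in\mathcal H_0$ and $|0\rangle\in\mathcal H_j$ are rational and computable in polynomial time from the program.

**Theorem 9** (Hardness criterion). *Suppose that every program has an efficiently constructed embedding valid in both $\mathscr B_1$ and $\mathscr B_1'$. Here $\mathscr B,\mathscr B'$ satisfy Assumption 4 and may depend on the program. Let $D^\infty(\cdot\|\mathscr B)\le M\le D^\infty(\cdot\|\mathscr B')$. Then a quantified Boolean formula can be decided in polynomial time from two evaluations of $M$.*

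### 4.1 Lemmas required to prove the criterion

Fix a formula $\mathcal F=Q_1x_1\cdots Q_kx_k\,\varphi(x)$ with $x\in\{\pm1\}^k$. We may assume that its set $I_\exists$ of existential indices is nonempty. Let $A(x)$ be the set of $a\in[-1,1]^k$ that are supported on $I_\exists$ and satisfy

$$2^{-k}+\sum_ja_jx_j\le0\quad\text{if }\varphi(x)\text{ is false}.$$

Each $A(x)$ is nonempty. We identify functions on $\{\pm1\}^k$ with their multilinear extensions. A function bounded by $1$ on the vertices is then bounded by $1$, and $1$-Lipschitz in the $\ell_1$ norm, on $[-1,1]^k$.

**Lemma 10** (Strategies).

*(a) If $\mathcal F$ is true, there are functions $a_j^*(x_1,\dots,x_{j-1})$ with $a^*(x)\in A(x)$ for all $x$.*

*(b) If $\mathcal F$ is false, there is $y:\{\pm1\}^k\to\{0,1\}$ with mean at least $2^{-k}$ that vanishes wherever $\varphi$ is true. For $j\in I_\exists$, every monomial in the multilinear expansion of $\lambda_j(x):=y(x)x_j$ contains some $x_i$ with $i\ge j$.*

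*Proof.* Let $s_j(x_1,\dots,x_{j-1})\in\{\pm1\}$ be a winning strategy for whichever player has one.

In (a), the product $2^{-k}\prod_{j\in I_\exists}(1+s_jx_j)$ vanishes wherever $\varphi$ is false. It telescopes to $2^{-k}+\sum_ja_j^*x_j$, where $a_j^*=2^{-k}s_j\prod_{i\in I_\exists,\,i<j}(1+s_ix_i)$ for $j\in I_\exists$ and $a_j^*=0$ otherwise.

In (b), take $y=\prod_{i\notin I_\exists}(1+s_ix_i)/2$. Averaging successively over $x_k,x_{k-1},\dots$ replaces each factor by $\frac12$, which gives the bound on the mean. For $j\in I_\exists$, the average of $y$ over $x_{j+1},\dots,x_k$ does not depend on $x_j$. So the average of $\lambda_j$ over $x_j,\dots,x_k$ is zero, which is the last claim. ∎

For an integer $L\ge4$, put

$$N_j=L^{3j},\qquad M_j=L^{3j-1},\qquad x_j(\zeta)=\operatorname{sgn}\operatorname{Re}\zeta^{N_j}.$$

**Lemma 11** (A polytope that reads an angle). *In time polynomial in $|\mathcal F|$ and $\log L$, one can construct a nonempty rational polytope $P$ with rational affine functions $p,u_1,\dots,u_k:P\to\mathbb C$ and $a:P\to[-1,1]^k$, where $|p|\le1$. Let $P_\zeta$ be the face that maximizes $\operatorname{Re}(\bar\zeta p)$. Then:*

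*(a) for all but finitely many $\zeta\in\mathbb T$, we have $|u_j-\zeta^{M_j}a_j|\le1/L$ on $P_\zeta$;*

*(b) outside a set of $\mu$-measure $O(k/L)$, we have $a(P_\zeta)=A(x(\zeta))$.*

*Proof.* *1) The polygon.* Choose $r=O(k\log L)$ with $\alpha:=2\pi2^{-r}\le1/(2LN_k)$. Choose rational points $p_0,\omega_1,\dots,\omega_r\in\mathbb T$. The argument of $p_0$ should be within $\alpha/(10r)$ of $\alpha/2$, and that of $\omega_i$ within $\alpha/(10r)$ of $2^{i-1}\alpha$.

Reflection in the line through $\omega_i$ is $T_ip=p+2\mathrm i\omega_id_i(p)$, where $d_i(p)=\operatorname{Im}(\omega_i\bar p)$. Put $V_0=\{p_0\}$ and $V_i=V_{i-1}\cup T_iV_{i-1}$. The points of $V_i$ have arguments within $(2i+1)\alpha/(10r)$ of $(l+\frac12)\alpha$, for $0\le l<2^i$. Hence every $\zeta$ is within $\alpha$ of $V_r$, and $d_i\ge\sin(0.3\alpha)\ge2^{-r}$ on $V_{i-1}$.

Introduce real variables $t_i,z_i$ with the linear constraints

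$$p_i=p_{i-1}+2\mathrm i\omega_it_i,\qquad0\le z_i\le1,\qquad2^{-r}z_i\le t_i\le d_i(p_{i-1})-2^{-r}(1-z_i),$$

and put $p=p_r$. Each $p_i$ lies on the segment from $p_{i-1}$ to $T_ip_{i-1}$, so $p\in\operatorname{conv}V_r$. If $|p|=1$, every $p_i$ is an endpoint of its segment. This forces $z_i=0$ when $t_i=0$, and $z_i=1$ when $t_i=d_i(p_{i-1})$. Conversely, every $z\in\{0,1\}^r$ occurs in this way and determines a point $p(z)\in V_r$.

*2) The circuit.* A Boolean circuit of polynomial size computes $p(z)$ from $z$. By repeated squaring with rounding, it computes fixed-point numbers $m_j,\xi_j$ within $1/(2L)$ of $p(z)^{M_j},p(z)^{N_j}$. It then computes $x_j=\operatorname{sgn}\operatorname{Re}\xi_j\in\{\pm1\}$ and the bit $\varphi(x)$.

Add a variable for each gate. Represent NOT by $1-b$, and the AND of $b,b'$ by $\max(0,b+b'-1)\le b''\le\min(b,b')$. Add variables $a_j\in[-1,1]$, with $a_j=0$ for $j\notin I_\exists$. Represent the product of a bit $b$ and $a_j$ by a variable $v$ with $|v|\le b$ and $|v-a_j|\le1-b$.

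For integral $z$, these linear constraints force the intended values. Thus $u_j:=m_ja_j$ and $x_ja_j$ are represented by linear functions of the variables. Finally impose $2^{-k}+\sum_jx_ja_j\le(k+1)\varphi(x)$. This defines $P$.

*3) The faces.* Since every $A(x)$ is nonempty, $p(P)=\operatorname{conv}V_r$. Apart from finitely many ties, $p$ equals the point of $V_r$ nearest to $\zeta$ throughout $P_\zeta$. There $z$ is integral, $|m_j-\zeta^{M_j}|\le1/L$ and $|\xi_j-\zeta^{N_j}|\le1/L$. This proves (a). It also gives $x=x(\zeta)$ unless $|\operatorname{Re}\zeta^{N_j}|\le1/L$ for some $j$, which proves (b). ∎

**Lemma 12** (Gap). *Let $\gamma=16^{-k}/(36k)$ and $L=2^{c_0k}$, where $c_0$ is a sufficiently large absolute integer. There are polynomials $g_1,\dots,g_k$, vanishing at $\frac12$ and bounded by $2^{\rm poly}$ on $\mathbb T$, such that*

$$\sum_j\|g_j'\|^2+\int\min_{P_\zeta}\sum_j|u_j-g_j(\zeta)|^2\,d\mu\le\frac\gamma4\quad\text{if }\mathcal F\text{ is true},\tag{6}$$

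$$\sum_j\|g_j'\|^2+\int\max_{P_\zeta}\sum_j\Big(2\operatorname{Re}(g_j(\zeta)u_j)+|g_j(\zeta)|^2\Big)d\mu\le-\gamma\quad\text{if }\mathcal F\text{ is false}.\tag{7}$$

*Proof.* Take the Fejér mean of degree $L$ of $\operatorname{sgn}\operatorname{Re}\zeta$. It is real, bounded by $1$, has mean zero, and has $L^1$ error $O(L^{-1/2})$. Let $\chi_j(\zeta)$ be its value at $\zeta^{N_j}$, and put $\Delta=\sum_j|\chi_j-x_j(\zeta)|$. Then $\int\Delta\,d\mu=O(kL^{-1/2})$.

Since $L(N_1+\dots+N_{j-1})\le M_j/2$ and $N_j\ge4M_j$, the frequencies separate:

- a multilinear polynomial in $\chi_1,\dots,\chi_{j-1}$ has only frequencies of modulus at most $M_j/2$;
- a multilinear monomial whose largest index is at least $j$ has only frequencies of modulus at least $2M_j$.

Call $\zeta$ *good* if both conclusions of Lemma 11 hold there. We first construct the $g_j$ without the condition at $\frac12$.

*1) True formulas.* Put $g_j=\zeta^{M_j}a_j^*(\chi)$. For good $\zeta$, choose a point of $P_\zeta$ with $a=a^*(x(\zeta))$. At this point $|u_j-g_j|\le1/L+\Delta$. For almost every $\zeta$, we also have $|u_j-g_j|\le3$ throughout $P_\zeta$. So the integral in (6) is $O(k^2L^{-1/2})$.

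*2) False formulas.* For $j\in I_\exists$, write $\lambda_j(\chi)=2\operatorname{Re}\lambda_j^+$, where $\lambda_j^+$ is the part with positive frequencies. Parseval's identity gives $\int|\lambda_j^+|^2d\mu\le\frac92$. Put $g_j=\kappa\zeta^{-M_j}\lambda_j^+$ with $\kappa=4^{-k}/(9k)$, and put $g_j=0$ for $j\notin I_\exists$. By Lemma 11(a), on $P_\zeta$,

$$2\operatorname{Re}(g_ju_j)\le\kappa a_j\lambda_j(\chi)+2|g_j|/L .$$

For good $\zeta$ and $x=x(\zeta)$, the definition of $A(x)$ gives

$$\sum_ja_j\lambda_j(\chi)\le y(x)\sum_ja_jx_j+k\Delta\le-2^{-k}y(\chi)+(k+1)\Delta .$$

For other $\zeta$ this sum is at most $k$. The nonconstant part of $y(\chi)$ has only frequencies of modulus at least $L$. The decay of the Fourier coefficients of $\mu$ therefore gives $\int y(\chi)d\mu\ge2^{-k}-O(L2^{-L})$. So the integral in (7) is at most

$$-\kappa4^{-k}+\tfrac92k\kappa^2+O(k^2L^{-1/2})=-2\gamma+O(k^2L^{-1/2}).$$

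*3) Normalization.* In both cases $g_j$ is a polynomial of degree $2^{\rm poly}$ that is divisible by $\zeta^L$ and has coefficients of modulus at most $1$. Hence $|g_j(\frac12)|$ and $\|g_j'\|$ are $O(L2^{-L})$. Subtracting $g_j(\frac12)$ changes the integrals by $O(kL2^{-L})$. All the errors together are below $\gamma/4$ once $c_0$ is large. ∎

### 4.2 Proof of the criterion

Take $P$ from Lemmas 11 and 12 and put it in the form (1). Let $U$ have rows $\epsilon^3p,\epsilon^2u_1,\dots,\epsilon^2u_k$, for a rational $\epsilon=2^{-\rm poly}$ fixed below. For small $\epsilon$ this is a program, and we embed it. Define

$$\Lambda=32(k+1)^4C^6\epsilon^{-15},\qquad R_0=\Lambda X\tau+|+\rangle\langle+|_{\mathcal H_0},\qquad R_1=R_0+\sum_{j=1}^k|0\rangle\langle0|_{\mathcal H_j}.$$

In this proof, $\Xi$ is defined with $M$ in place of $D^\infty$. It obeys (2) for $\mathscr B$ and (3) for $\mathscr B'$. The blocks are the relevant $\mathcal H_j$ and the lines $\mathbb Ce_i$ with $\tau_i:=\langle e_i|\tau|e_i\rangle>0$. Put

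$$h(\zeta)=\max_P\operatorname{Re}(\bar\zeta p),\qquad\Xi_*=-\Lambda\operatorname{Tr}[X\tau\log\tau]-\log(2c)-\epsilon^3\int h\,d\mu .$$

Below, the factors $2^{\rm poly}$ depend only on $|\mathcal F|$, and not on $\epsilon$.

*1) Upper bounds.* Apply (3) with the functions (4) and the polynomials $\epsilon^2g_j$. At each $\zeta$, use the split operator that (E.1) provides for a point of $P_\zeta$. Block $0$ contributes at most $-\log c-\epsilon^3h(\zeta)+2\epsilon^6$ to the integrand. Block $j\ge1$ contributes at most $-\log c+\epsilon^4|u_j-g_j|^2+2^{\rm poly}\epsilon^8$. By (6),

$$\Xi(R_0)\le\Xi_*+2\epsilon^6,\qquad\Xi(R_1)+k\log c\le\Xi_*+\tfrac14\gamma\epsilon^4+2^{\rm poly}\epsilon^5\ \text{ if }\mathcal F\text{ is true}.\tag{8}$$

*2) Restricting the maximum in (2) to $P$.* Let $\sigma\in\mathscr B_1$ and $\nu=\nu(\sigma)$, and let $X_i$ be the eigenvalues of $X$. The numbers $X_i\tau_i$ sum to one. By (E.2), the numbers $X_i\langle e_i|\sigma|e_i\rangle$ sum to at most one. Pinsker's inequality gives

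$$\sum_iX_i\tau_i\log\frac{\langle e_i|\sigma|e_i\rangle}{\tau_i}\le-\frac{\nu^2}{2C^2}.$$

By (E.3) and $S_j[q]\ge I/2$, some $q\in P$ satisfies $\sigma_j\le c(1+2C\sqrt\nu)S_j[q]$ for all $j$. So the objective in (2) at $\sigma$ exceeds its value at the operator (E.1) for this $q$ by at most

$$2(k+1)C\sqrt\nu-\frac{\Lambda\nu^2}{2C^2}\le\epsilon^5 .$$

Indeed, if the first term exceeds $\epsilon^5$, the choice of $\Lambda$ makes the second term at least as large.

*3) Lower bounds.* Use the functions (5) with the polynomials $\epsilon^2g_j$, and $\log(1+v)\le v$. For $R_0$ this gives $\Xi(R_0)\ge\Xi_*-\epsilon^5$. For $R_1$ it gives

$$\Xi(R_1)+k\log c\ge\Xi_*-\epsilon^5-\epsilon^4\sum_j\|g_j'\|^2-\int\max_P\Big[\epsilon^3\big(\operatorname{Re}(\bar\zeta p)-h(\zeta)\big)+\epsilon^4\ell_\zeta\Big]d\mu ,$$

where $\ell_\zeta=\sum_j(2\operatorname{Re}(g_ju_j)+|g_j|^2)$. This function is affine on $P$, and $|\ell_\zeta|\le B=2^{\rm poly}$.

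The maximum is attained at a vertex $q$. If $q\notin P_\zeta$, then any vertex $q'\in P_\zeta$ satisfies

$$0<\operatorname{Re}\big(\bar\zeta(p(q')-p(q))\big)\le2B\epsilon .$$

There are $2^{\rm poly}$ pairs of vertices, and each nonzero difference $p(q')-p(q)$ has modulus at least $2^{-\rm poly}$. So this happens only on a set of $\zeta$ of measure at most $2^{\rm poly}\epsilon$. On that set the maximum is at most $B\epsilon^4$, and elsewhere it equals $\epsilon^4\max_{P_\zeta}\ell_\zeta$. By (7),

$$\Xi(R_1)+k\log c\ge\Xi_*+\gamma\epsilon^4-2^{\rm poly}\epsilon^5\quad\text{if }\mathcal F\text{ is false}.\tag{9}$$

*4) The decision.* Fix $\epsilon=2^{-\rm poly}$ so that each error term above is at most $\gamma\epsilon^4/8$. Then $\Xi(R_1)-\Xi(R_0)+k\log c$ is at most $\frac12\gamma\epsilon^4$ for true formulas and at least $\frac34\gamma\epsilon^4$ for false ones.

Put $w_i=\operatorname{Tr}R_i$. Since $\operatorname{Tr}[R_1\log R_1]=\operatorname{Tr}[R_0\log R_0]$, this quantity equals

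$$w_1M(R_1/w_1)-w_0M(R_0/w_0)+w_1\log w_1-w_0\log w_0+k\log c .$$

The two states and the numbers $w_0,w_1,c,\gamma,\epsilon$ are rational and computable in polynomial time. Two evaluations of $M$ to polynomially many bits therefore decide $\mathcal F$. ∎

## 5 Stein exponents of arbitrarily varying sources

### 5.1 Operational setting

A tester receives either $\rho^{\otimes n}$ or a product of $n$ states chosen freely from $\mathscr C$. At any fixed type-I error in $(0,1)$, the best exponent of the worst-case type-II error is $D^\infty(\rho\|\mathrm{AV}(\mathscr C))$ [FFF24, Theorem 32]. We consider two ways of presenting $\mathscr C$.

### 5.2 Sources given by a list

**Theorem 13.** *Let the input consist of rational states $\rho$ and $\sigma_1,\dots,\sigma_s>0$, and put $\mathscr C=\operatorname{conv}\{\sigma_x\}$. Then $D^\infty(\rho\|\mathrm{AV}(\mathscr C))$ can be evaluated in polynomial space, and evaluating it is PSPACE-hard under Turing reductions. Hardness persists when all matrices have common diagonal blocks of size at most two and every $\sigma_x$ has condition number at most $10$.*

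*Proof.* Take a program whose matrix $G$ has $m\ge1$ rows, and let $U_x,G_x$ denote columns. Put $c=1/(5+2k+2m)$ and

$$\sigma_x=c\Big[\bigoplus_{j=0}^kS_j\big((U_x)_j\big)\oplus\operatorname{diag}(1+G_x)\oplus\operatorname{diag}(1-G_x)\Big].$$

These are states with eigenvalues in $[c/2,5c]$. Let $\mathcal H_*$ be the last $2m$ coordinates, with $\tau=cI$ and $X=I/(2mc)$.

Conditions (E.1) and (E.2) are immediate. For $\sigma=\sum_xq_x\sigma_x$ we have $\|Gq\|_\infty=\nu(\sigma)/c$ and $\nu(\sigma)\le1$. So Hoffman's bound gives (E.3) with $C=2^{\rm poly}$. Theorem 9 now proves hardness. The space bound is proved in Appendix A. ∎

### 5.3 Sources given by an oracle

Let $\mathcal K\subset\mathbb C$ be compact and convex, with $\{|u|\le\frac14\}\subseteq\mathcal K\subseteq\{|u|\le\frac12\}$. Take $\rho=|+\rangle\langle+|$ and $\mathscr C_{\mathcal K}=\{S_0(u)/5:u\in\mathcal K\}$. Write $e(\mathcal K)=D^\infty(\rho\|\mathrm{AV}(\mathscr C_{\mathcal K}))$.

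A *support query* returns a point of $\mathcal K$ maximizing a given real linear functional. A *separation query* either confirms that a given point lies in $\mathcal K$ or returns a separating half-plane.

**Theorem 14.** *The deterministic query complexity of approximating $e(\mathcal K)$ within $\delta$ is $\Theta(\delta^{-1/2})$. That of approximating $D(\rho\|\mathscr C_{\mathcal K})$ is $O(\log(1/\delta))$.*

*Proof.* The second claim follows from the ellipsoid method in the plane.

*1) Lower bound.* Let $h_{\mathcal K}(\zeta)=\max_{u\in\mathcal K}\operatorname{Re}(\bar\zeta u)$. Lemma 7 gives

$$-\int\log(1+h_{\mathcal K})\,d\mu\ \le\ e(\mathcal K)-\log\tfrac52\ \le\ \int\min_{u\in\mathcal K}\log\frac{1-\operatorname{Re}(\bar\zeta u)}{1-|u|^2}\,d\mu .\tag{10}$$

For the disc $\mathcal K_0$ of radius $\frac12$, the choice $u=\zeta/2$ makes the two sides equal. Hence $e(\mathcal K_0)=\log\frac53$.

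Run an algorithm on $\mathcal K_0$, and suppose that it makes at most $N\ge2$ queries. Mark the returned maximizers, and the radial projections to the boundary of all accepted nonzero points. Divide the boundary into $2N$ equal arcs. At least $N$ of them contain no marked interior point, and we cut these off along their chords. The resulting set $\mathcal K_1$ belongs to our class and is consistent with every answer.

If $\zeta$ points to the middle half of a removed arc, then $h_{\mathcal K_1}(\zeta)\le\frac12\cos\frac\pi{4N}$. Such directions fill at least a quarter of the circle, and the density of $\mu$ is bounded below. So (10) gives $e(\mathcal K_1)-e(\mathcal K_0)=\Omega(N^{-2})$. Correctness requires this difference to be at most $2\delta$.

*2) Upper bound.* We use the sandwich method [Rot92]. Query the four axis directions. Bisect two consecutive directions whenever their angle times the distance between their maximizers exceeds $\delta$. This product bounds the distance from the intervening boundary arc to its chord.

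The chords at a given depth $j$ have total length at most $\pi$. Hence $O(\min\{2^j,2^{-j}/\delta\})$ pairs are bisected at that depth, and $O(\delta^{-1/2})$ in total.

We obtain a polygon $\mathcal K'\subseteq\mathcal K$ within Hausdorff distance $\delta$ of $\mathcal K$. Since $S_0(u)\le(1+2|u-u'|)S_0(u')$, we have $|e(\mathcal K)-e(\mathcal K')|\le2\delta$. By Lemma 5, $e(\mathcal K')$ can be approximated without further queries. ∎

## 6 The regularized Rains bound

### 6.1 Setting

The Rains set is the relaxation of the separable states proposed in [FFF24] to meet Assumption 4. It gives

$$D^\infty(\rho\|\mathrm{Rains})\le D^\infty(\rho\|\mathrm{PPT})\le D^\infty(\rho\|\mathrm{SEP})\le D^\infty(\rho\|\mathrm{AV}(\mathrm{SEP}_1)).$$

These sets depend only on the dimensions, so the program must now be encoded in $\rho$. We do this using the fact that a Bell state has several closest separable states.

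### 6.2 Hardness

**Theorem 15.** *Let $M$ satisfy $D^\infty(\rho\|\mathrm{Rains})\le M(\rho)\le D^\infty(\rho\|\mathrm{SEP})$ for all bipartite states. Then evaluating $M$ on rational states, with the local dimensions part of the input, is PSPACE-hard under Turing reductions.*

*Proof.* We apply Theorem 9 with $\mathscr B=\mathrm{Rains}$ and $\mathscr B'=\mathrm{AV}(\mathrm{SEP}_1)$. It suffices to verify (E.1) with separable states, and (E.2) and (E.3) on the Rains set. We take $\Gamma$ on the first party.

*1) Rewriting the constraints.* Given a program, put

$$H(q)=\bigoplus_{j=0}^kS_j[q]\ \oplus\ \bigoplus_{x=1}^s\begin{pmatrix}1&1-q_x\\1-q_x&1\end{pmatrix}.$$

For $q\in P$ we have $0\le H(q)\le5I$. We describe $H(P)$, inside the space of Hermitian matrices $H$, by constraints on the numbers $\langle v|H|v\rangle$ for polynomially many rational vectors $v$.

- Coordinate vectors $v$ fix the diagonal.
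- The vectors $|l\rangle+|l'\rangle$ and $|l\rangle+\mathrm i|l'\rangle$ then force the entries between different blocks to vanish.
- Let $y_a$ be the lower off-diagonal entry of block $a$. For $v=\bigoplus_a(1,c_a)$, the number $\langle v|H|v\rangle$ is now a constant plus $2\operatorname{Re}\sum_a\bar c_ay_a$. So every real affine equation on the $y_a$ can be imposed. We use this to require $H=H(q)$ with $q$ real, $\sum_xq_x=1$ and $Gq=0$.
- The inequality $q_x\ge0$ reads $\langle v|H|v\rangle\ge0$, for $v=(1,-1)$ in block $x$.

For each of these vectors $v_b$, let $\mathcal G_b=\mathbb C$ and $K_b=\langle v_b|$. Add indices $b=j\in\{0,\dots,k\}$ with $\mathcal G_j=\mathbb C^2$, where $K_j$ is the coordinate projection onto block $j$.

Stack all the $K_b$ into a map $K$ with values in $\mathcal G=\bigoplus_b\mathcal G_b$. Let $g=\dim\mathcal G$, and let $\Pi$ be the projector onto the range of $K$. With $\kappa=1/(5\operatorname{Tr}K^\dagger K)$, the operator $F(q)=\kappa KH(q)K^\dagger$ satisfies $0\le F(q)\le\Pi$ for $q\in P$.

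*2) Separable operators.* Give the first party an orthonormal basis $\{|b\rangle\}$ and the second party the space $\mathcal G$. Define an isometry $V$ by $V(\bigoplus_b\xi_b)=\sum_b|b\rangle\otimes\xi_b$, and put

$$\Theta(F)=(VFV^\dagger)^\Gamma+g(I-VV^\dagger).$$

We have $(VFV^\dagger)^\Gamma=\sum_{b,b'}|b'\rangle\langle b|\otimes F_{bb'}$. So $\Theta(F)$ leaves each subspace $|b\rangle\otimes\mathcal G_b$ invariant and acts there as $F_{bb}$.

We claim that $\Theta(F)$ is separable for $0\le F\le I$. The argument is a phase average, as in [JM19]. For $\xi\in\mathcal G$, consider the product vector

$$\Big(\sum_be^{-\mathrm i\theta_b}\|\xi_b\|^{1/2}|b\rangle\Big)\otimes\Big(\sum_be^{\mathrm i\theta_b}\|\xi_b\|^{-1/2}\xi_b\Big),$$

omitting terms with $\xi_b=0$. Averaging its outer product over independent uniform phases gives

$$V\xi\xi^\dagger V^\dagger+\sum_{b\ne b'}|b\rangle\langle b|\otimes Z_{bb'},\qquad0\le Z_{bb'}\le\|\xi\|^2I_{\mathcal G_{b'}}.$$

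Apply $\Gamma$ and add positive product terms. This shows that $(V\xi\xi^\dagger V^\dagger)^\Gamma+\|\xi\|^2(I-VV^\dagger)$ is separable. Summing over a spectral decomposition of $F$ proves the claim, since $\operatorname{Tr}F\le g$.

*3) The embedding and (E.1).* Add a qubit to each party, and let $\Phi_0,\dots,\Phi_3$ be the Bell projectors. The operator $T=\Theta(F(q))+\Theta(\Pi-F(q))$ does not depend on $q$. With $N=2\operatorname{Tr}T$, put

$$\omega(q)=\frac1N\Big[(\Phi_0+\Phi_1)\otimes\Theta(F(q))+(\Phi_0+\Phi_2)\otimes\Theta(\Pi-F(q))\Big].$$

A sum of two distinct Bell projectors is separable, so $\omega(q)$ is a separable state.

Let $E$ project onto those subspaces $|b\rangle\otimes\mathcal G_b$ that come from the *equations* in step 1. Put $W=V(I-\Pi)V^\dagger$ and $\eta=1/(g+1)$, and define

$$X=\Phi_0\otimes(2I-\eta W^\Gamma-\eta E)+\eta(\Phi_1+\Phi_2)\otimes E.$$

Let $\mathcal H_*$ be the range of $\Phi_0\otimes I+(\Phi_1+\Phi_2)\otimes E$. Since $\|W^\Gamma\|\le g$, we have $X\ge\eta I$ on $\mathcal H_*$. Let $\mathcal H_j=\operatorname{ran}\Phi_1\otimes|j\rangle\otimes\mathcal G_j$ and $c=\kappa/N$.

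The state $\omega(q)$ leaves all these subspaces invariant and acts on $\mathcal H_j$ as $cS_j[q]$. By the equations of step 1, its restriction $\tau$ to $\mathcal H_*$ is the same for all $q\in P$. This is (E.1).

Both $T$ and $W^\Gamma$ are linear combinations of $I$, $VV^\dagger$ and $(V\Pi V^\dagger)^\Gamma$. These operators commute with each other and with $E$. So $X$ and $\tau$ have a common eigenbasis, which we choose to contain the lines $\operatorname{ran}\Phi_1\otimes|b\rangle\otimes\mathcal G_b$ belonging to the equations. Finally $WT^\Gamma=0$, so $\operatorname{Tr}[X\tau]=1$.

*4) Proof of (E.2).* Let $\sigma$ lie in the Rains set, and let $B_0,\dots,B_3\ge0$ be its diagonal blocks in the Bell basis. Put $B=\frac12\sum_iB_i$ and

$$Y_0=(B_0-B)^\Gamma,\qquad Y_i=(B-B_i)^\Gamma\quad(i=1,2,3).$$

Pinching in the Bell basis is an average of local unitaries. Also $\Phi_i^\Gamma=\frac12I-\Phi_{i'}$ for a permutation $i\mapsto i'$. Hence $\sum_i\|Y_i\|_1\le\|\sigma^\Gamma\|_1\le1$. Directly from the definitions,

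$$\sum_iY_i=2B_0^\Gamma,\qquad2Y_0=(B_0-B_1-B_2-B_3)^\Gamma,\qquad Y_2+Y_3-Y_0-Y_1=2B_1^\Gamma .$$

Using $E^\Gamma=E$, $B_3\ge0$ and $I-\frac\eta2W-2\eta E\ge0$, we obtain

$$\operatorname{Tr}[X\sigma]\le\sum_i\operatorname{Tr}\big[(I-\tfrac\eta2W)Y_i\big]-2\eta\operatorname{Tr}[EY_0]\le1-\frac\eta2\sum_i\operatorname{Tr}\big[W|Y_i|\big].\tag{11}$$

This proves (E.2).

*5) Proof of (E.3).* Put $\nu=\nu(\sigma)\le1$, so that $1-\operatorname{Tr}[X\sigma]\le\nu\operatorname{Tr}X$. Since $W$ is a projector and $\|Y_i\|\le1$, we have $\|WY_i\|^2\le\operatorname{Tr}[W|Y_i|]$. So (11) gives $\|WB_1^\Gamma\|\le2^{\rm poly}\sqrt\nu$.

Let $F=NV^\dagger B_1^\Gamma V$. Since $(I-\Pi)V^\dagger=V^\dagger W$, the operator $F$ is within $2^{\rm poly}\sqrt\nu$ of $\Pi F\Pi$. Write $\Pi F\Pi=\kappa KHK^\dagger$ with $H$ Hermitian.

Partial transposition does not change the compression to $|b\rangle\otimes\mathcal G_b$. Thus, for every $b$, the compression of $\sigma$ to $\operatorname{ran}\Phi_1\otimes|b\rangle\otimes\mathcal G_b$ is within $2^{\rm poly}\sqrt\nu$ of $cK_bHK_b^\dagger$. For the equations, these compressions are within $\nu$ of their prescribed values. For the inequalities, they are nonnegative.

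So $H$ violates the constraints of step 1 by at most $2^{\rm poly}\sqrt\nu$. Hoffman's bound gives $q\in P$ with $\|H-H(q)\|\le2^{\rm poly}\sqrt\nu$. The cases $b=j$ now give (E.3) with $C=2^{\rm poly}$.

The operators $\Pi$, $X$ and $\tau$ are obtained by rational linear algebra in polynomial dimension. Hence the construction is efficient, and Theorem 9 applies. ∎

## 7 Discussion

The polar assumption of [FFF24] controls how fast the regularized relative entropy converges. It does not make the limit as easy to compute as the individual terms. For explicit full-rank sources, passing to the limit turns a polynomial-time evaluation problem into a PSPACE-complete one, and $2\times2$ blocks suffice. Relaxing the separable states to the Rains set leaves PSPACE-hardness intact.

Our reductions use exponentially small errors and growing dimension. Theorem 14 is unconditional and holds for qubits, but only in the oracle model. We have not proved a polynomial-space upper bound for the regularized Rains bound. It would also be interesting to know whether Theorem 9 applies to the recovery sets and the sets of nonpositive mana listed in [FFF24, Table 2].

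## Appendix A. Evaluation in polynomial space

We prove the upper bound in Theorem 13. Write $\sigma(q)=\sum_xq_x\sigma_x$. Let $\bar\sigma\in\mathscr B_n$ be the average of $\sigma(q)^{\otimes n}$ over all types $q$ with denominator $n$. There are at most $(n+1)^s$ such types.

By convexity, $D(\rho^{\otimes n}\|\mathscr B_n)$ has a minimizer whose mixing distribution is permutation invariant. The uniform distribution on the type class of $q$ is at most $(n+1)^sq^{\otimes n}$. So this minimizer is at most $(n+1)^{2s}\bar\sigma$. Operator monotonicity of the logarithm and Lemma 5 give

$$0\le D(\rho^{\otimes n}\|\bar\sigma)-nD^\infty(\rho\|\mathscr B)\le2(d^2+d+s)\log(n+d).$$

The entropy $S(\rho)$ can be evaluated in polynomial time. It therefore suffices to take $n=2^{\rm poly}$ and compute $\operatorname{Tr}[\rho^{\otimes n}\log\bar\sigma]$ within an additive constant.

The spectrum of $\bar\sigma$ lies in $[2^{-m},1]$ for an integer $m=2^{\rm poly}$. On this interval, comparison with two geometric series gives

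$$\Big|\log_2v+\sum_{j=1}^m\frac1{1+2^jv}\Big|\le3 .$$

So we only need the sum of the numbers $\operatorname{Tr}[\rho^{\otimes n}(I+2^j\bar\sigma)^{-1}]$.

The map $Y\mapsto f_Y$, with $f_Y(Z)=\operatorname{Tr}[YZ^{\otimes n}]$, identifies permutation-invariant operators with homogeneous polynomials of degree $n$ in $d^2$ variables. This space has dimension $2^{\rm poly}$. Right multiplication by $\bar\sigma$ becomes the linear map $\mathcal T$ that averages $f(\sigma(q)Z)$ over the types. Hence

$$\operatorname{Tr}[\rho^{\otimes n}(I+2^j\bar\sigma)^{-1}]=\big((1+2^j\mathcal T)^{-1}f_I\big)(\rho),\qquad f_I(Z)=(\operatorname{Tr}Z)^n .$$

By the multinomial theorem, each entry of $\mathcal T$ in the monomial basis is an explicit sum of $2^{\rm poly}$ products of $2^{\rm poly}$ rational numbers. Iterated sums, iterated products and matrix inversion [Csa76] are in NC, and hence use polylogarithmic space [Bor77]. We compose a fixed number of these operations on data of length $2^{\rm poly}$, recomputing bits when they are needed. The whole computation therefore uses polynomial space. ∎
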